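# Finding Minority Preferences Among Honest Strangers in Optimal Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In the billboard model of Awerbuch, Azar, Lotker, Patt-Shamir and Tuttle, each of $n$ players wants to learn his grades for $m$ objects. In each synchronous round a player may probe one object and post the result. They showed that $\alpha n$ players with identical preferences learn them, with high probability, in $O(\frac{\log n}{\alpha}\lceil\frac mn\rceil)$ rounds. We determine the optimal time for every popularity $1/n\le\alpha\le1/2$ and every failure probability $\delta\le1/4$, when preferences are arbitrary but fixed and all players follow the algorithm. It is

$$\Theta\left(\min\left\{m,\ \frac1\alpha+\frac{m}{\alpha n}\ln\frac1\delta+\frac{\lambda}{\ln(2+\lambda)}\right\}\right),\qquad\text{where }\lambda=\frac{m\ln m}{\alpha n}.$$

A single algorithm, given neither $\alpha$ nor $\delta$, converges within this time for all their values. In particular, for constant $\delta$ and $\alpha\le n^{-\Omega(1)}$, the logarithmic overhead disappears entirely.

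## 1 Introduction

People who share a taste can divide the work of trying out products, provided that they can find each other. Awerbuch, Azar, Lotker, Patt-Shamir and Tuttle [3] asked how much the search for partners adds to the work. In their model each of $n$ players has an unknown vector of grades for $m$ objects. A *probe* reveals one grade of one player, and the result is posted on a public billboard. Players with the same vector form a *type*, and a type with at least $\alpha n$ members has *popularity* $\alpha$. Nothing is assumed about the grades of the other players.

The main theorem of [3] states that, given $\alpha$, all members of such a type find their vector in $O(\frac{\log n}{\alpha}\lceil\frac mn\rceil)$ rounds, with probability $1-n^{-\Omega(1)}$. This is a logarithmic factor above the lower bounds given there. In this paper we close the gap for all types that are not a majority, and we do so without knowing $\alpha$.

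### 1.1 Lower bounds

Two obstacles are identified in [3]. Every object must be probed by a member of the type, which takes $m/(\alpha n)$ rounds. Also, a player may have to choose among about $1/\alpha$ types, which takes $\Omega(\min\{m,1/\alpha\})$ rounds.

There are two more. A type may differ from everybody else on a single object, and its members must hit that object with probability $1-\delta$. Alternatively, the type may be surrounded by players who deviate from it too rarely to be recognized, so that occasionally all the votes on an object are misleading. We show that these four obstacles determine the complexity.

### 1.2 Our results

For $1/n\le\alpha\le1$ and $0<\delta\le1/4$, let $\lambda=m\ln m/(\alpha n)$ and

$$F(\alpha,\delta)=\min\left\{m,\ \frac1\alpha+\frac{m}{\alpha n}\ln\frac1\delta+\frac{\lambda}{\ln(2+\lambda)}\right\}.$$

Our main result (Theorem 4.3) is an algorithm $\mathcal U$ whose only parameters are $n$ and $m$. For every $\alpha$, every type of popularity $\alpha$ and every $\delta$, with probability at least $1-\delta$ all members of the type hold their exact vector from round $O(F(\alpha,\delta))$ on.

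For $\alpha\le1/2$, even an algorithm that knows $\alpha$ and $\delta$ needs $\Omega(F(\alpha,\delta))$ rounds (Theorem 5.5). If all types of popularity $\alpha$ must succeed together, the optimal time is $\Theta(F(\alpha,\alpha\delta))$, and $\mathcal U$ attains this as well.

The table gives some special cases for $\alpha\le1/2$. Here $c,\gamma>0$ are constants. The upper bounds for constant $\delta$ also bound the expected convergence time.

| Setting | Rounds in [3] | Optimal number of rounds |
|---|---|---|
| $m=n$, constant $\delta$ | $O(\frac{\log n}{\alpha})$ | $\Theta\big(\frac1\alpha\cdot\frac{\log n}{\log(\alpha^{-1}\log n)}\big)$ |
| $\alpha\le n^{-\gamma}$, constant $\delta$ | $O(\frac{n+m}{\alpha n}\log n)$ | $\Theta(\min\{m,\frac{n+m}{\alpha n}\})$ |
| $\delta=n^{-c}$ | $O(\frac{n+m}{\alpha n}\log n)$ | $\Theta(\min\{m,\frac{n+m\log n}{\alpha n}\})$ |

In the second row, a type with $\alpha n$ members converges after $O(n+m)$ probes in total. In the third row, we save a factor of $\log n$ when $m\le n/\log n$. That row also shows that for $m\ge n$ and inverse polynomial error, the bound of [3] is optimal whenever it is below the trivial bound $m$.

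Our upper bounds use the assumption, made in the formal model of [3], that all players probe as instructed and post their true grades. The analysis of the parallel algorithm of [3] also tolerates misbehavior outside the type. We make no such claim for $\mathcal U$.

**Paper organization.** Section 2 defines the model. Section 3 gives an algorithm for known popularity, and Section 4 removes its parameters. Section 5 proves the lower bounds. Section 6 discusses earlier work, and Section 7 lists open problems.

## 2 Model

There are $n\ge2$ players and $m\ge2$ objects. Player $j$ has a vector $v^j\in\{0,1\}^m$, fixed before the execution. A *type* is the set of all players with a given vector. It has *popularity* $\alpha$ if it has at least $\alpha n$ members. We take $\alpha n$ to be a positive integer.

In each *round*, every player $j$ may probe one object $i$, which makes the *vote* $v^j_i$ public. An algorithm chooses the probes using earlier votes and a common tape of random bits. Its *individual cost* is the maximum number of probes made by a player, which is at most its running time.

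An algorithm is *$(\alpha,\delta)$-correct* if, for every input and every type of popularity $\alpha$, with probability at least $1-\delta$ all members of the type output their vector. It is *jointly $(\alpha,\delta)$-correct* if, with probability at least $1-\delta$, this happens for all such types at once.

We use two standard bounds for a binomial variable $Z$ with mean $\mu$ and an integer $\theta\ge1$:

$$\mathbf P[Z\le\mu/2]\le e^{-\mu/8},\qquad \mathbf P[Z\ge\theta]\le(e\mu/\theta)^\theta.\tag{1}$$

We do not optimize constants.

## 3 Algorithm for Known Popularity

In this section we present an algorithm $\mathcal K$ that is given a lower bound $g$ on the size of the type.

### 3.1 Description of Algorithm $\mathcal K$

The players work in *teams*. Members of a team share their whole state, including a *guess* $u\in\{0,1\}^m$. When a team *splits on* object $i$, all its members probe $i$, and the team is replaced by its classes of equal votes. This takes one round. Each class inherits the state and proceeds without waiting for the others. A split never separates two players of the same type.

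The algorithm works at decreasing scales $h$. At each scale, subroutine TEST searches for an object on which about $h$ members or more reject the guess. If a player finds the guess wrong at this scale, his new team is likely to have only $O(h)$ members. Subroutine LEARN then computes a new guess. Thus LEARN only has to serve groups that form a constant fraction of their team, however small $\alpha$ is.

Both subroutines take parameters $(h,t,d)$, where $h$ and $t$ are positive reals and $d$ is an integer. The parameters are *admissible* if

$$d\ge9,\qquad t\ge10^4,\qquad th\ge n+m,\qquad t^d\ge m.$$

The subroutines run in stages $s=0,1,\dots,s^*$. Define

$$D_s=2^sd,\qquad a_0=m,\qquad a_{s+1}=a_se^{-D_s},$$

$$\theta_s=4D_s,\qquad \tau_s=\left\lceil\frac{32\theta_sa_s}{h}\right\rceil,\qquad p_s=\frac{16\theta_s}{h\tau_s}\le\frac1{2a_s}.$$

The last stage $s^*$ is the first $s$ with $a_{s+1}\le1$, so $a_s\ge1$ in every stage. We omit the index $s$ when the stage is clear.

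A stage starts with a *poll* of a list $A$ of at most $a$ objects. The poll lasts $\tau$ rounds, and every member has one *ticket* per round. Independently of the other tickets, a ticket lands on at most one object: it lands on each object of $A$ with probability $p$, and otherwise it is *blank*. The owner probes the object on which it lands. Repeated votes are counted with multiplicity. We call the poll of stage 0 the *opening poll*.

After the poll the team scans $A$ in increasing order. When it reaches an object, it counts only votes cast in this poll by its *current* members. Scanning takes no rounds, apart from the splits. Figures 1–3 give the details.

---

**Subroutine LEARN$(h,t,d)$.** Let $A$ contain all objects. For $s=0,\dots,s^*$:

1. If $|A|>a$, return. Otherwise poll $A$.
2. For each $i\in A$ in turn:
   - (a) If $i$ has at most $2\theta$ votes, keep it in $A$ and go to the next object. Otherwise remove it from $A$, and let $z$ be a most frequent vote on $i$.
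   - (b) If at least $\theta$ votes differ from $z$, split on $i$ and set $u_i$ to the result of the probe.
   - (c) Otherwise set $u_i\leftarrow z$.

Figure 1: *Computing a guess.*

---

**Subroutine TEST$(h,t,d)$.** Let $A$ contain all objects. For $s=0,\dots,s^*$:

1. If $|A|>a$, return. Otherwise poll $A$.
2. For each $i\in A$ in turn:
   - (a) If fewer than $\theta$ votes differ from $u_i$, remove $i$ from $A$.
   - (b) Otherwise $i$ is a *suspect*. The team tosses one coin, which shows heads with probability $\pi=\min\{1,te^{3D}/a\}$. On tails, keep $i$ in $A$. On heads, remove $i$ from $A$ and split on it. A class whose grade differs from $u_i$ returns "refuted."

Figure 2: *Testing a guess. In the last stage $\pi=1$.*

---

**Algorithm $\mathcal K(g,t,d)$.** Let $L\ge0$ be the least integer with $4^{L+1}g\ge n$. For $0\le\ell\le L$, let $(h_\ell,t_\ell,d_\ell)=(4^\ell g,\ t/2^\ell,\ 2^\ell d)$.

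1. Form one team of all players, with $u=0$, and run LEARN$(h_L,t_L,d_L)$.
2. For $\ell=L-1,\dots,0$, run TEST$(h_\ell,t_\ell,d_\ell)$, and if it returns "refuted," run LEARN$(h_\ell,t_\ell,d_\ell)$.
3. Output $u$.

Figure 3: *Algorithm $\mathcal K$, as executed by a team.*

---

### 3.2 Analysis of Algorithm $\mathcal K$

Fix a type $T$ with vector $v$. From now on, "the team" is the team containing $T$. Its members with grade $v_i$ are the *supporters* of object $i$, and its other members are the *opponents* of $i$. A split on $i$ removes exactly the opponents.

An object $i$ is a *mistake* if $u_i\ne v_i$. The team is *$h$-sound* if every mistake has fewer than $h$ supporters.

In Lemmas 3.1–3.5 the parameters are admissible, and we write

$$\varepsilon=\sum_{s\ge0}e^{-D_s}\le1.01e^{-d}.$$

Bounds for a call or a stage hold conditionally on the history before it.

Consider a poll of a list $A$ by a team $C$. For a set $S$ of objects, let $C[S]$ be the set of members of $C$ who agree with $v$ on $S$. Consider all sets $C[S]$ and $C[S\cup\{i\}]$, where $S\subseteq A$ and $i$ is any object. The poll is *good* if each of these sets that has at least $h$ members owns at least $h\tau/4$ blank tickets.

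**Lemma 3.1** *In one call of either subroutine, the polls after the opening poll take at most $2t$ rounds in total. Each poll is good with probability at least $1-e^{-D}$.*

**Proof:** If $2^s\ge\ln t$, then $D_s\ge\ln m$ and $a_{s+1}\le1$. Hence $s^*\le t$. Since $d\ge9$,

$$\sum_{s=1}^{s^*}\tau_s\le s^*+\frac{128m}{h}\sum_{s\ge1}2^sd\,e^{-(2^s-1)d}\le t+\frac mh\le2t.$$

A ticket is blank with probability at least $1/2$. By (1), a fixed set of at least $h$ members owns fewer than $h\tau/4$ blank tickets with probability at most $e^{-h\tau/16}\le e^{-8Da}$.

The definition of $a_s$ gives $\ln m\le\ln a+D$, so $\ln(m+1)\le a+D$. The number of sets considered is therefore at most $(m+1)2^a\le e^{3Da}$. The union bound completes the proof. ∎

To analyze a scan, we expose the tickets that landed on an object only when that object is reached. A set of members is *supplied* at a given moment if it owns at least $h\tau/4$ unexposed tickets. Blank tickets are never exposed.

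**Lemma 3.2** *Condition on the scan up to the moment object $i$ is reached. Let $w$ be the number of opponents of $i$. Let $X$ and $Y$ count the votes on $i$ by supporters and by opponents, respectively. Then $X$ and $Y$ are independent, and:*

1. *$\mathbf P[Y\ge\theta]\le(87w/h)^\theta$.*
2. *$\mathbf P[Y\ge\theta+1]\le(32w/h)\,\mathbf P[Y\ge\theta]$.*
3. *A supplied set casts at most $2\theta$ votes on $i$ with probability at most $e^{-2D}$.*

**Proof:** Suppose $r\le a$ objects have been scanned. Each unexposed ticket lands on $i$ independently, with probability $p'=p/(1-rp)\in[p,2p]$. So $X$ and $Y$ are independent binomials, and $\mathbf EY\le2p\tau w=32\theta w/h$. Part 1 follows from (1), since $32e<87$.

For part 2, write $Y\sim\mathrm{Bin}(N,p')$, where we may assume $N\ge1$. Then

$$(\theta+1)\mathbf P[Y\ge\theta+1]\le\mathbf E[Y\mathbf 1_{Y\ge\theta+1}]=Np'\,\mathbf P[\mathrm{Bin}(N-1,p')\ge\theta]\le\mathbf EY\cdot\mathbf P[Y\ge\theta].$$

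In part 3 the number of votes is binomial with mean at least $ph\tau/4=4\theta$. So (1) gives the bound $e^{-\theta/2}=e^{-2D}$. ∎

Since $d$ may be constant, we cannot bound the errors of LEARN by applying part 3 to each of the $m$ objects. Instead, we charge the probability of an error to the expected number of opponents removed.

**Lemma 3.3** *Suppose the team enters LEARN with at most $4h$ members. With probability at least $1-4\varepsilon$, it spends at most $6t$ rounds outside the opening poll and is $h$-sound on return.*

**Proof:** We define four bad events for each stage, and show that each has probability at most $e^{-D}$.

*(i) The poll is not good.* This is covered by Lemma 3.1.

*(ii) The team splits on an object with fewer than $h/t$ opponents.* At most $Y$ votes differ from a most frequent vote, so a split requires $Y\ge\theta$. By Lemma 3.2(1), and since $87\le\sqrt t$, the probability is at most $m(87/t)^{4D}\le mt^{-2D}\le t^{-D}\le e^{-D}$.

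*(iii) At least $ae^{-D}$ objects are reached while the team is supplied and are kept in $A$.* By Lemma 3.2(3), the expected number of such objects is at most $ae^{-2D}$. Apply Markov's inequality.

*(iv) Step 2c sets $u_i\ne v_i$ for an object $i$ whose supporters were supplied when it was reached.* Condition on the scan up to such an object. A wrong value in Step 2c requires $X<\theta$ and $X+Y>2\theta$, and hence $Y\ge\theta+1$. On the other hand, $X>2\theta$ and $Y\ge\theta$ together force a split. By Lemma 3.2, a split has probability at least $\frac12\mathbf P[Y\ge\theta]$, and

$$\mathbf P[\text{wrong value at }i]\le e^{-2D}\,\frac{32w}{h}\,\mathbf P[Y\ge\theta]\le\frac{64e^{-2D}}{h}\cdot w\,\mathbf P[\text{split on }i].$$

Here $w\,\mathbf P[\text{split on }i]$ is the conditional expectation of the number of members removed at $i$. At most $4h$ members are ever removed. Taking expectations and summing over the scan bounds the probability of (iv) by $256e^{-2D}\le e^{-D}$.

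Suppose now that no bad event occurs in any stage. Each split removes at least $h/t$ members, so there are at most $4t$ splits. With Lemma 3.1, this proves the time bound.

Suppose also that some object $i$ has at least $h$ supporters on return. Then both the team and the set of supporters of $i$ had at least $h$ members throughout. All polls were good, so both sets were always supplied. Since (iii) did not occur, each stage $s$ kept fewer than $a_{s+1}$ objects. Hence the call did not return in Step 1, and $A$ ended empty. So $u_i$ was set either in Step 2b, which is always correct, or in Step 2c, which was correct because (iv) did not occur. Thus $i$ is not a mistake. ∎

In TEST the team may be much larger than $h$, and splitting on every suspect could take too long. The coin in Step 2b prevents this while still keeping the list short.

**Lemma 3.4** *With probability at least $1-2\varepsilon$, the team spends at most $244t$ rounds of TEST outside the opening poll and does not return in Step 1.*

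**Proof:** Call an object *light* if, when it is reached, it is not a mistake and has fewer than $h/240$ opponents. Otherwise call it *heavy*. A split on a heavy object either ends the call or removes at least $h/240$ members. So the call has at most $240n/h+1\le241t$ heavy splits.

By Lemma 3.2(1), a light object becomes a suspect with probability at most $(87/240)^{4D}\le e^{-4D}$. The expected number of light splits in a stage is thus at most $a\pi e^{-4D}\le te^{-D}$. By Markov's inequality, the call has more than $t$ light splits with probability at most $\varepsilon$. With Lemma 3.1, this gives the time bound.

A stage with $\pi=1$ keeps no object. Consider a stage with $\pi<1$. The expected number of heavy splits is $\pi$ times the expected number of heavy suspects. Only suspects are kept, so the expected number of objects kept is at most

$$\frac{241t}{\pi}+ae^{-4D}\le242ae^{-3D}\le ae^{-2D}.$$

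Hence more than $a_{s+1}=ae^{-D}$ objects are kept with probability at most $e^{-D}$. Summing over the stages, a return in Step 1 has probability at most $\varepsilon$. ∎

It remains to show that TEST notices well supported mistakes. There may be many mistakes, and which of them retain their support depends on the execution. We use a coupling to single out one of them before its votes are drawn.

**Lemma 3.5** *The probability that the team completes all stages of TEST unrefuted and is not $h$-sound at the end is at most $2\varepsilon$.*

**Proof:** Call this event $E$. The guess does not change during TEST, so the set of mistakes is fixed. Define the *pruned run* to be TEST with the same parameters, started with a list containing only the objects that are not mistakes. Let $A_s^\circ$ be its list at the start of stage $s$.

Generate the whole pruned run first, and then construct the real run stage by stage. We maintain the following invariant: until the real run returns, it has the same team as the pruned run, and its list at the start of stage $s$ is $A_s^\circ\cup M_s$, where $M_s$ is a set of mistakes.

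If the real run passes Step 1 of stage $s$, then so does the pruned run. Tickets that land on $A_s^\circ$ in the pruned run land on the same objects in the real run, and these objects use the same coins. Independently, each blank ticket of the pruned run is sent to at most one object of $M_s$, going to each with probability

$$\frac{p}{1-p|A_s^\circ|}\ge p.$$

Objects of $M_s$ use fresh coins. Given the earlier stages of both runs, the real tickets then have the prescribed distribution. Scanning a mistake either leaves the team unchanged or makes it return "refuted," so the invariant is preserved.

By Lemma 3.1, all polls of the pruned run are good with probability at least $1-\varepsilon$. Condition on a pruned run with this property. Event $E$ is impossible unless this run completes all stages and some mistake has at least $h$ supporters in its final team. Let $i^*$ be the first such mistake. It is determined by the pruned run.

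Suppose the real run polls in stage $s$ and $i^*\in M_s$. Let $Q$ be the set of supporters of $i^*$ in the pruned team at the end of stage $s$. Then $|Q|\ge h$, and $Q=C[S\cup\{i^*\}]$, where $C$ is the team at the start of the stage and $S\subseteq A_s^\circ$. So $Q$ owns at least $h\tau/4$ blank tickets of the pruned poll.

Each of these tickets is sent to $i^*$ independently, with a common probability of at least $p$. By (1), at least $\theta$ of them land on $i^*$, except with probability $e^{-2D}$. These votes differ from $u_{i^*}$. Their owners are still in the team when $i^*$ is reached, unless the real run has already returned.

Thus, except with probability $\sum_se^{-2D_s}\le\varepsilon$, object $i^*$ is a suspect every time it is reached. It then stays on the list until the team splits on it or returns. Since $\pi=1$ in the last stage, $E$ does not occur. ∎

The lemmas combine as follows.

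**Theorem 3.6** *Let $g$ and $t$ be reals and $d$ an integer, with*

$$0<g\le n,\qquad d\ge9,\qquad tg\ge10^4(n+m),\qquad t^d\ge m.\tag{2}$$

*Under $\mathcal K(g,t,d)$, every player spends at most $(512dm+2n)/g$ rounds in opening polls. If a type has at least $g$ members, then with probability at least $1-10e^{-d}$ they all output their vector after at most $500t$ other rounds.*

**Proof:** The definition of $L$ gives $4^L\le n/g$. Hence $t_\ell\ge tg/n\ge10^4$, and $t_\ell h_\ell\ge tg\ge n+m$. Since $(x/2)^2\ge x$ for $x\ge4$, the quantity $t_\ell^{d_\ell}$ is nondecreasing in $\ell$, and so it is at least $m$. Thus all levels have admissible parameters.

Each level has at most two opening polls. Their total length is at most

$$\sum_{\ell=0}^L2\left(\frac{128dm}{2^\ell g}+1\right)\le\frac{512dm}{g}+2(L+1)\le\frac{512dm+2n}{g}.$$

We claim that the team is $h_\ell$-sound after level $\ell$, unless an exceptional event of Lemmas 3.3–3.5 occurs. For $\ell=L$ this is Lemma 3.3, since $n\le4h_L$.

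For $\ell<L$, the team enters the level $4h_\ell$-sound. If TEST does not return "refuted," then the team is $h_\ell$-sound by Lemmas 3.4 and 3.5. If it does, the team has just split on a mistake, and it consists of supporters of that mistake. It therefore has fewer than $4h_\ell$ members, and Lemma 3.3 applies. This proves the claim.

Every object always has at least $|T|\ge g=h_0$ supporters. So after level 0 there is no mistake. The failure probability is at most $\sum_\ell8.08e^{-2^\ell d}\le10e^{-d}$, and the number of rounds outside opening polls is at most $\sum_\ell250t_\ell\le500t$. ∎

### 3.3 Notes

**Time complexity.** With $g=\alpha n$ and the least $t$ allowed by (2), the time is $O(\frac{n+dm}{\alpha n}+m^{1/d})$. The third term of $F$ comes from balancing $dm/(\alpha n)$ against $m^{1/d}$.

**Multiple values.** The analysis never uses that grades are binary. Theorem 3.6 and the results of Section 4 hold for any set of grades.

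## 4 Parameter-Free Algorithm

In this section we present the main result, Algorithm $\mathcal U$.

### 4.1 Description of Algorithm $\mathcal U$

Within a time budget of $O(b)$, we want each sufficiently large type, of size $g$, to fail with probability at most $e^{-gb/m}$. One copy of $\mathcal K$ achieves this for one value of $g$. Running a separate copy for each power of two would cost a logarithmic factor.

However, the only cost that does not decrease geometrically with $g$ is that of the opening polls. These consist of uniformly random probes, so all copies can share them. See Figure 4.

---

**Algorithm $\mathcal U$.** Each player holds a vector, initially zero. For $b=4,8,16,\dots$, run the following *phase*.

1. If $b\ge m$, every player probes all objects, holds the result, and stops.
2. Every player probes $10^4b$ independent, uniformly random objects. This sequence is his *pool*.
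3. Let $G=\max\left\{\frac{n+m}{b},\frac{m\ln m}{b\ln b}\right\}$. For each integer $k\ge0$ with $2^kG\le n$, set
$$g^{(k)}=2^kG,\qquad t^{(k)}=10^4b/2^k,\qquad d^{(k)}=9\cdot2^k\lceil Gb/m\rceil,$$
and do the following.
   - (a) Run a new copy of $\mathcal K(g^{(k)},t^{(k)},d^{(k)})$ for exactly $500t^{(k)}$ rounds. Unfinished teams output their current guess. Opening polls take no rounds. For each ticket in such a poll, the owner takes his next pool probe not yet used *by this copy*. With probability $mp_0\le1/2$ the ticket lands on that object, and otherwise it is blank.
   - (b) If a player's output differs from the vector he holds, he probes one object on which they differ. If the result contradicts the held vector, he replaces that vector by the output.

Figure 4: *Algorithm $\mathcal U$.*

---

### 4.2 Analysis of Algorithm $\mathcal U$

**Lemma 4.1** *Phase $b$ takes $O(b)$ rounds. Every copy satisfies (2) and, until it is cut off, is distributed as an execution of $\mathcal K$.*

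**Proof:** For every copy, $t^{(k)}g^{(k)}=10^4bG\ge10^4(n+m)$. Also $2^k\le n/G\le b$, so $t^{(k)}$ is an integer and is at least $10^4$.

The definition of $G$ gives $(t^{(0)})^{d^{(0)}}\ge b^{Gb/m}\ge m$. As in Theorem 3.6, halving $t$ and doubling $d$ preserves this inequality. So (2) holds.

Since $Gb/m\ge1$, we have $d^{(k)}m/g^{(k)}\le18b$. By Theorem 3.6, a copy uses at most $512\cdot18b+2b<10^4b$ pool probes of any player, so the pool suffices. Pool entries that a copy has not yet used are independent of that copy's history. Its tickets therefore have the required distribution.

Finally, there are at most $b$ copies, and $\sum_k500t^{(k)}=O(b)$. ∎

Different copies are dependent, but we need only one of them to succeed.

**Lemma 4.2** *A player who holds his own vector never replaces it. If a type has at least $g\ge G$ members, then with probability at least $1-e^{-gb/m}$ they all hold their vector at the end of phase $b$.*

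**Proof:** No probe contradicts the true vector, which proves the first statement. Moreover, if a copy outputs a player's true vector and he holds a different one, then Step 3b makes the replacement.

The second statement is trivial if $b\ge m$. Otherwise choose $k$ with $g^{(k)}\le g<2g^{(k)}$, and let $x=g^{(k)}b/m\ge1$. By Lemma 4.1 and Theorem 3.6, copy $k$ fails for the type with probability at most $10e^{-9x}\le e^{-2x}\le e^{-gb/m}$. ∎

**Theorem 4.3** *There is an absolute constant $c$ with the following property. Suppose that all players run Algorithm $\mathcal U$. Let $T$ be a type of popularity $\alpha$, and let $0<\delta\le1/4$. With probability at least $1-\delta$, all members of $T$ hold their vector from round $cF(\alpha,\delta)$ on. The expected time until they all hold it is $O(F(\alpha,1/4))$.*

**Proof:** The algorithm always ends correctly within $O(m)$ rounds. Let $g=\alpha n$, and let $b$ be the least power of two with

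$$b\ge4\left(\frac ng+\frac mg\ln\frac1\delta+\frac{\lambda}{\ln(2+\lambda)}\right).$$

If $b\ge m$, then $m=O(F(\alpha,\delta))$ and we are done. Otherwise, by Lemma 4.1, phase $b$ ends within $O(b)=O(F(\alpha,\delta))$ rounds.

Clearly $b\ge(n+m)/g$. From $\ln x\le\sqrt x$ we get $\lambda/\ln(2+\lambda)\ge\sqrt{2+\lambda}-\sqrt2$, and hence $b\ge\sqrt{2+\lambda}$. Therefore

$$b\ln b\ge\frac{4\lambda}{\ln(2+\lambda)}\cdot\frac{\ln(2+\lambda)}2\ge\lambda=\frac{m\ln m}{g}.$$

These two bounds say that $g\ge G$ in phase $b$. By Lemma 4.2, the failure probability is at most $e^{-gb/m}\le\delta$. Integrating this tail bound gives the bound on the expectation. ∎

### 4.3 Notes

**Termination.** The algorithm does not tell the players when they have converged. If $\alpha$ and $\delta$ are given, stopping it after $\lceil cF(\alpha,\delta)\rceil$ rounds yields an $(\alpha,\delta)$-correct algorithm.

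**Multiple types.** At most $1/\alpha$ types have popularity $\alpha$. By the union bound, stopping after $\lceil cF(\alpha,\alpha\delta)\rceil$ rounds yields a jointly $(\alpha,\delta)$-correct algorithm.

## 5 Matching Lower Bounds

Throughout this section $\alpha\le1/2$, $\delta\le1/4$ and $g=\alpha n$. We fix an $(\alpha,\delta)$-correct algorithm in which every player makes at most $q$ probes, where $q$ is an integer. The number of rounds is not restricted.

Let $e_i$ denote the $i$th unit vector, and let $B=4gq/m$. We will use the following count: in any execution, and for any set of $2g$ players, at least $m/2$ objects are each probed by at most $B$ of these players.

The first lemma makes the two bounds sketched in [3] precise.

**Lemma 5.1** *$q\ge m/g$, and $q=\Omega(\min\{m,1/\alpha\})$.*

**Proof:** Give $g$ players a common uniformly random vector, and give all others zero. If $gq<m$, some object is probed by none of the $g$ players. Given all votes, their grade for it is uniform, so they fail with probability at least $1/2$. Hence $q\ge m/g$, and in particular $q\ge1$.

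Next, let $N=\min\{m,\lfloor1/(4\alpha)\rfloor\}$. We may assume $N\ge1$. Give each player an independent uniform vector from $e_1,\dots,e_N$. At most $Ng\le n/4$ players belong to types with fewer than $g$ members. So the expected fraction of correct players is at least $9/16$.

Now fix the random bits and the vectors of all players but one. As long as this player sees only zeros, the execution is the same, and in it he probes at most $q$ objects. He is therefore correct for at most $q+1$ of his $N$ possible vectors. Thus $(q+1)/N\ge9/16$, and $q\ge N/4$. ∎

**Lemma 5.2** *If $q\le m/8$, then $\frac mg\ln\frac1\delta\le6q$.*

**Proof:** A *block* consists of $2g$ players whose vectors are drawn as follows. With probability $1/2$ all vectors are zero, and the *target* is the whole block. Otherwise we choose a uniform object $i$ and a uniform set of $g$ members. This set is the target and gets $e_i$, while the other members get zero. In both cases the target lies in a type of popularity $\alpha$.

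We claim that any deterministic strategy making at most $q$ probes per member errs on the target with probability at least $\eta=3^{-B}/4$. This is clear if it errs on the zero block.

Otherwise, consider its execution on the zero block, and an object probed by $r\le B\le g/2$ members. A uniform set of $g$ members avoids these $r$ members with probability

$$\prod_{l=0}^{r-1}\frac{g-l}{2g-l}\ge3^{-B}.$$

If that object is chosen and the target avoids these members, the execution is unchanged, and the target wrongly outputs zero. There are at least $m/2$ such objects, which proves the claim.

Take one block and give all other players zero. Averaging over the random bits gives $\delta\ge\eta$, that is, $\ln(1/\delta)\le\ln4+B\ln3$. Multiply by $m/g$ and use $m/g\le q$. ∎

**Lemma 5.3** *If $q\le m/8$ and the algorithm is jointly $(\alpha,\delta)$-correct, then $\frac mg\ln\frac1{\alpha\delta}\le8q$.*

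**Proof:** Take $N=\lfloor n/(2g)\rfloor\ge1/(4\alpha)$ independent blocks, and give all other players zero. Fix the random bits, and list the probes one at a time.

For a record $\sigma$ of votes within one block, let $V(\sigma)$ be the best conditional probability of being correct on its target, using the probes its members have left. By the claim in Lemma 5.2, $V(\emptyset)\le1-\eta$.

Given all votes so far, the blocks are independent, and each is conditioned only on its own record. By the definition of $V$, a probe in a block does not increase the value of that block in expectation. So the product of the $N$ values is a supermartingale. At the end, this product bounds the conditional probability that all targets are correct.

It follows that $1-\delta\le(1-\eta)^N$. Hence $N\eta\le2\delta$, and $\eta\le8\alpha\delta$. This gives $\ln\frac1{\alpha\delta}\le\ln32+B\ln3$, and we multiply by $m/g$ as before. ∎

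**Lemma 5.4** *$q\ge\lambda/(35\ln(2+\lambda))$.*

**Proof:** Choose $v\in\{0,1\}^m$ uniformly, and let $\rho=1/(2q)$. Independently, each of the first $2g$ players is *pure* with probability $15/16$ and *noisy* otherwise. A pure player has vector $v$. A noisy player has $v$ with each entry flipped independently with probability $\rho$. All remaining players have zero.

By Markov's inequality, fewer than $g$ players are pure with probability at most $1/8$. So with probability at least $13/16$, player 1 is pure and his type has popularity $\alpha$. He therefore outputs $v$ with probability at least $39/64>1/2$. Hence, for some setting of the random bits and some complete record of votes, some vector $x$ has posterior probability above $1/2$ of being $v$.

Suppose that in this record player $j\le2g$ probed $q_j\le q$ distinct objects, and disagreed with a candidate $y$ on $f_j(y)$ of them. The posterior probability of $y$ is proportional to

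$$\prod_{j\le2g}\left(\frac{15}{16}\,\mathbf 1[f_j(y)=0]+\frac1{16}\,\rho^{f_j(y)}(1-\rho)^{q_j-f_j(y)}\right).$$

Flipping one entry of $y$ affects only the factors of the players who probed that object. There are three cases for such a factor:

- If $f_j$ goes from 0 to 1, it is multiplied by at least $\rho(1-\rho)^q/16\ge1/(64q)$.
- If $f_j$ increases from a positive value, it is multiplied by at least $\rho$.
- If $f_j$ decreases, it does not decrease, because $\rho\le1/2$.

So at least $m/2$ neighbors of $x$ each have posterior probability at least $(64q)^{-B}$ times that of $x$. Since $x$ has more than half of the total probability, $(64q)^B>m/2$. Taking logarithms and using $m/g\le q$, we get

$$\lambda=\frac mg\ln m\le q\ln2+4q\ln(64q)\le5q\ln(64q).$$

If $q\ge\lambda$, the lemma is immediate. Otherwise $\ln(64q)\le7\ln(2+\lambda)$, and the lemma follows. ∎

**Theorem 5.5** *Let $\alpha n$ be an integer with $1\le\alpha n\le n/2$, and let $0<\delta\le1/4$. The optimal running time and the optimal individual cost of $(\alpha,\delta)$-correct algorithms are both $\Theta(F(\alpha,\delta))$. For jointly $(\alpha,\delta)$-correct algorithms, both are $\Theta(F(\alpha,\alpha\delta))$. The implied constants are absolute.*

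**Proof:** The upper bounds follow from Theorem 4.3, as noted in Section 4.3. The lower bounds are immediate if $q>m/8$. Otherwise, add the bounds of Lemmas 5.1, 5.2 and 5.4. In the joint case, use Lemma 5.3 in place of Lemma 5.2. ∎

## 6 Related work

Active recommendation was introduced by Drineas, Kerenidis and Raghavan [7] and developed in [5], with the goal of finding one good object per player.

The closest work to ours is [3], which poses the problem of recovering the whole vector. We borrow three devices from it: thresholds on vote counts, discarding players who are seen to disagree, and settling a dispute between candidate vectors by one probe. Its parallel algorithm halves the players and the objects recursively, and pays $O(1/\alpha)$ rounds at each level. In Algorithm $\mathcal K$ the costs of the levels form a geometric series.

**Extensions of the model.** Alon, Awerbuch, Azar and Patt-Shamir [1] treat players whose vectors are close rather than equal, with polylogarithmic overhead. They also handle unknown popularity by doubling, an idea we use in the outer loop of $\mathcal U$. Later papers improve the approximate case [10], and treat asynchronous schedules [4], non-binary grades [6] and dishonest players [9]. These settings are more general than ours. To our knowledge, none of these works improves the order of the round bound of [3] for identical vectors.

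**Data retrieval.** Augustine et al. [2] study peers who download an array from a trusted source although most peers may be Byzantine. In our notation, and for $m>n$, they obtain $O(m\log m/(\alpha n))$ queries per honest peer when $\alpha n=\Omega(\log^2m)$. Their protocol blacklists peers and doubles the sampling rate on undecided bits. Their adversary is stronger than ours, and their bound keeps the logarithmic factor.

**Techniques.** Sampling a shrinking list with growing intensity, so as to avoid a union bound, is familiar from median elimination for bandits [8]. Lemma 5.3 is a direct product argument for decision trees with a separate budget for each instance, of the kind found in [11, 12].

## 7 Conclusion and Open Problems

For types containing at most half of the players, and failure probability at most $1/4$, we determined the time needed for exact preference reconstruction up to a constant factor. Knowing the popularity or the required confidence does not speed up convergence by more than a constant factor. Several questions remain.

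- What is the optimal time, for all $n$, $m$ and $\alpha$, when players outside the type may lie adaptively?
- Can the same bound on the cost be achieved under an asynchronous schedule?
- Theorem 4.3 holds for every $\alpha$, but our lower bounds assume $\alpha\le1/2$. How does the optimal time depend on $1-\alpha$ as $\alpha$ approaches 1?

## References

[1] N. Alon, B. Awerbuch, Y. Azar, and B. Patt-Shamir. Tell me who I am: An interactive recommendation system. In *Proc. 18th SPAA*, 2006.

[2] J. Augustine, S. Chatterjee, V. King, M. Kumar, S. Meir, and D. Peleg. Distributed download from an external data source in faulty majority settings. arXiv:2412.19649, 2024.

[3] B. Awerbuch, Y. Azar, Z. Lotker, B. Patt-Shamir, and M. R. Tuttle. Collaborate with strangers to find own preferences. *Theory of Computing Systems*, 42(1), 2008. Extended abstract in *Proc. 17th SPAA*, 2005.

[4] B. Awerbuch, A. Nisgav, and B. Patt-Shamir. Asynchronous active recommendation systems. In *Proc. OPODIS*, pages 48–61, 2007.

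[5] B. Awerbuch, B. Patt-Shamir, D. Peleg, and M. Tuttle. Improved recommendation systems. In *Proc. 16th SODA*, pages 1174–1183, 2005.

[6] Y. Azar, A. Nisgav, and B. Patt-Shamir. Recommender systems with non-binary grades. In *Proc. 23rd SPAA*, pages 245–252, 2011.

[7] P. Drineas, I. Kerenidis, and P. Raghavan. Competitive recommendation systems. In *Proc. 34th STOC*, pages 82–90, 2002.

[8] E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7, 2006.

[9] S. Gilbert, R. Guerraoui, F. Malakouti Rad, and M. Zadimoghaddam. Collaborative scoring with dishonest participants. In *Proc. 22nd SPAA*, 2010.

[10] A. Nisgav and B. Patt-Shamir. Improved collaborative filtering. In *Proc. ISAAC*, pages 425–434, 2011.

[11] N. Nisan, S. Rudich, and M. Saks. Products and help bits in decision trees. In *Proc. 35th FOCS*, 1994.

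[12] R. Shaltiel. Towards proving strong direct product theorems. *Computational Complexity*, 12, 2003.
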